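# On Exact Segmentation by $l_1$ Mean and Variance Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex methods for segmenting a Gaussian time series whose mean and covariance are piecewise constant. The usual $l_1$ filters report false changes, both next to the true ones and inside staircases. We first show that no convex penalty on the canonical parameters removes this defect, even for a single change. We then show that one extra scalar variable per sample does remove it. The log-normalizing constant is relaxed to an inequality and included in the total variation penalty. The resulting problem is convex and has one design parameter. For segments of comparable length, with probability tending to one, it returns the correct number of changes, each at exactly the sample that maximum likelihood would select if the true distributions were known. No post-processing and no condition on the directions of the jumps are needed. A further convex term extends the result to very unequal segments, and the same argument covers regression and nonparametric changes.

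## I. Introduction

Segmenting a time series means finding how many changes it contains and where they occur. Wahlberg, Rojas and Annergren [1] proposed to do this for means and variances by adding a fused lasso penalty [2] to the Gaussian likelihood in canonical parameters. They reduced scalar variance filtering to mean filtering, and identified simultaneous and multivariate estimation as harder extensions.

Such filters do not return the correct segmentation. Rojas and Wahlberg [3] proved that the mean filter is inconsistent, however it is tuned, when two consecutive jumps have the same sign. For alternating signs they obtained approximate recovery, which permits several estimated changes near each true one. Other guarantees use post-processing [4] or a growing number of parallel signals [5], or assume that the estimated number of changes is correct [6, Theorem 3.1].

The closest work is that of Malek-Mohammadi, Rojas and Wahlberg [7]; see also [8]. It uses a nonconvex penalty that keeps the total cost convex, and recovers the changes when the jumps are sufficiently large. Our filter also has this form once its extra variables are eliminated, but it works at any fixed signal-to-noise ratio. It has a linear data term on a convex set, a device familiar from imaging [9], [10]. There, tightness is proved for binary signals and observed numerically for sphere-valued ones.

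Nonconvex criteria already have optimal statistical guarantees [11]. They can be minimized by dynamic programming [12], which amounts to a linear program with order $N^2$ variables. Our contribution is that a single $l_1$ filter with order $N$ variables is exact, for simultaneous changes in mean and covariance and in any fixed dimension.

Section II defines the filter, and Section III proves the negative result. Section IV analyzes linear costs deterministically, and Section V derives the main theorem. An example follows in Section VI, two extensions in Section VII, and conclusions in Section VIII.

## II. Problem Statement

Let $y_1,\dots,y_N\in\mathbb R^n$ be independent and Gaussian. With
$$\theta=(\mu,H)=(\Sigma^{-1}m,\,-\tfrac12\Sigma^{-1}),\qquad T(y)=(y,yy^T),$$
the log-density of $\mathcal N(m,\Sigma)$ is $\langle\theta,T(y)\rangle-A(\theta)$, where
$$A(\theta)=-\tfrac14\mu^TH^{-1}\mu-\tfrac12\ln\det(-H)+\tfrac n2\ln\pi .$$
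Extended by $+\infty$ outside $\Theta=\{H\prec0\}$, the function $A$ is closed and strictly convex. All norms are Euclidean (Frobenius for matrices). We write $(s,t]=\{s+1,\dots,t\}$, and call $t$ a *change time* of a sequence $x$ if $x_{t+1}\ne x_t$.

Let $0=\tau_0<\dots<\tau_{K+1}=N$. The true parameter is $\theta_k^*$ on segment $k$, that is, on $(\tau_k,\tau_{k+1}]$. The shortest and longest segments have lengths $L$ and $L_{\max}$.

**Assumption:** All $\theta_k^*$ lie in a compact convex set $\mathcal C\subset\Theta$, and $\|\theta_k^*-\theta_{k-1}^*\|\ge\delta>0$.

We take $\delta$ so small that the closed $\delta$-neighborhood $\mathcal C'$ of $\mathcal C$ lies in $\Theta$. Then $A$ is strongly convex on $\mathcal C'$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathcal C$ and $\delta$.

The filters in [1] have the form
$$\underset{\theta_1,\dots,\theta_N}{\text{minimize}}\quad\sum_{t=1}^N\big[A(\theta_t)-\langle\theta_t,T(y_t)\rangle\big]+R(\theta_1,\dots,\theta_N),\tag{1}$$
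with $R$ convex. They penalize changes in the linear and quadratic coefficients of the log-density. We also penalize its constant coefficient:
$$\begin{aligned}\text{minimize}\quad&\sum_{t=1}^N\big[a_t-\langle\theta_t,T(y_t)\rangle\big]+\lambda\sum_{t=1}^{N-1}\sqrt{\|\theta_{t+1}-\theta_t\|^2+(a_{t+1}-a_t)^2}\\ \text{subject to}\quad&a_t\ge A(\theta_t),\qquad t=1,\dots,N.\end{aligned}\tag{2}$$
This problem is convex in the variables $(\theta_t,a_t)$.

Our benchmark is the *oracle estimate* $\tau_k^\circ$. It is the time $t\in[\tau_{k-1},\tau_{k+1}]$ that maximizes the likelihood when $(\tau_{k-1},t]$ is assigned $\theta_{k-1}^*$ and $(t,\tau_{k+1}]$ is assigned $\theta_k^*$. Thus the oracle knows everything except $\tau_k$.

## III. Convex Penalties on the Parameters

Let $K=1$, fix $\theta_0^*$ and $\theta_1^*$, and let $P_\tau$ be the law of the data when $\tau_1=\tau$. Call a sequence a *step* if it takes values in $\mathcal C'$ and has exactly one change time, with a jump of size at least $\delta/2$. Say that (1) *succeeds* if its solution is a step whose change time is less than $N/4$ from $\tau$. Even this modest requirement cannot be met reliably.

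**Theorem 1.** *There is $\varepsilon>0$ with the following property. For every $N$ divisible by four and every closed proper convex $R$, some $\tau\in[N/4,3N/4]$ satisfies $P_\tau(\text{(1) succeeds})\le1-\varepsilon$.*

The penalty may depend on $N$, $\theta_0^*$ and $\theta_1^*$, but not on the data.

**Proof:** Constants may here depend on $\theta_0^*$ and $\theta_1^*$. Let $\mathcal A$ be the set of data records whose solution is a step with change time at most $N/2$. Define $\mathcal B$ in the same way for change times above $N/2$. Let $\mathcal G$ be the set of records for which the average of $(1+\|y_t\|)^2$ is at most $S$ on every interval containing $1$, $N/2+1$ or $N$. For large $S$, Chernoff's bound gives
$$P_\tau(\mathcal G^c)\le\sum_{j\ge1}3je^{-cSj}\le Ce^{-cS}.$$

Take $y\in\mathcal A\cap\mathcal G$ and $y'\in\mathcal B\cap\mathcal G$, and let $D$ be the difference of their solutions. It is constant on three intervals, which contain $1$, $N/2+1$ and $N$, respectively. It has a jump of size at least $\delta/2$, so $\|D\|\ge c$. Adding the strong convexity inequalities at the two minimizers gives
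$$\begin{aligned}c\|D\|^2&\le\sum_t\langle D_t,T(y_t)-T(y_t')\rangle\\&\le\sum_t\|D_t\|\,(1+\|y_t\|+\|y_t'\|)\,\|y_t-y_t'\|\le2\sqrt S\,\|D\|\,\|y-y'\|.\end{aligned}$$
Hence $\mathcal A\cap\mathcal G$ and $\mathcal B\cap\mathcal G$ are at distance at least $c/\sqrt S$.

Suppose that the success probability exceeds $1-\varepsilon$ for all $\tau\in[N/4,3N/4]$, where $\varepsilon\le1/4$. Then $P_{N/4}(\mathcal A)>1/2>P_{3N/4}(\mathcal A)$. Let $\tau$ be the first time in this range with $P_\tau(\mathcal A)<1/2$, so that $P_\tau(\mathcal B)\ge1/4$. The ratio $dP_\tau/dP_{\tau-1}$ involves only one sample. It therefore exceeds a constant $b\in(0,1)$ with $P_{\tau-1}$-probability at least $3/4$. Since $P_{\tau-1}(\mathcal A)\ge1/2$, we get $P_\tau(\mathcal A)\ge b/4$.

For large $S$, both separated sets thus have probability at least $b/8$. By Gaussian isoperimetry [13], the $s$-neighborhood of a set of standard Gaussian measure $\Psi(u)$ has measure at least $\Psi(u+s)$, where $\Psi$ is the normal distribution function. The covariances are bounded, so the two sets leave probability at least $c'/\sqrt S$ uncovered. It follows that
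$$c'/\sqrt S\le\varepsilon+Ce^{-cS}.$$
Taking first $S$ large and then $\varepsilon$ small gives a contradiction. **Q.E.D.**

## IV. Filtering with Linear Costs

Problem (2) is an instance of
$$\underset{x_1,\dots,x_N\in\mathcal X}{\text{minimize}}\quad F(x)=\sum_{t=1}^N\langle g_t,x_t\rangle+\lambda\sum_{t=1}^{N-1}\|x_{t+1}-x_t\|,\tag{3}$$
where $\mathcal X$ is a closed convex subset of a separable Hilbert space. This section uses no probability.

Suppose that segment $k$ has a nominal cost $\bar g_k$ and a nominal level $v_k\in\mathcal X$, such that for some $B,\kappa,\delta>0$,
$$\begin{gathered}\|\bar g_k\|\le B,\qquad\|v_k-v_{k-1}\|\ge\delta,\\ \langle\bar g_k,w-v_k\rangle\ge\kappa\|w-v_k\|^2\quad\text{for all }w\in\mathcal X\text{ with }\|w-v_k\|\le\delta.\end{gathered}\tag{4}$$
Put $\gamma=\kappa\delta$; we may assume that $\gamma\le B$. Let $u_k$ be the unit vector along $v_k-v_{k-1}$. Applying (4) at $v_{k-1}+\delta u_k$ and at $v_k-\delta u_k$ gives
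$$\langle\bar g_{k-1},u_k\rangle\ge\gamma,\qquad\langle\bar g_k,u_k\rangle\le-\gamma.\tag{5}$$

On segment $k$ let $e_t=g_t-\bar g_k$. We write $g(I)$ and $e(I)$ for sums over an interval $I$, and $g(s,t]$ for $g((s,t])$. Fix an integer $W\ge1$. For $1\le k\le K$, *window* $k$ consists of the samples $(\tau_k-W,\tau_k+W]$, and we put $\mathcal T_k=\{\tau_k-W,\dots,\tau_k+W\}$. The *core* $J_k$ is segment $k$ with the windows removed. We require the following.

- **(N1)** $\|e(I)\|\le\nu$ for every interval $I$ within a segment.
- **(N2)** $\|e(I)\|\le\gamma|I|/4$ for every such interval that has length at least $W$ and the form $(\tau_k,t]$ or $(t,\tau_k]$, $1\le k\le K$.
- **(N3)** The sum of $\|g_t\|$ over each window is at most $BW$.

Define $\Phi_k(t)=\langle u_k,\,g(0,t]-g(0,\tau_k]\rangle$. Maximizing $\Phi_k$ gives the cheapest time to switch from $v_{k-1}$ to $v_k$. By (5) and (N2), within the two adjacent segments,
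$$\Phi_k(\tau_k)=0,\qquad\Phi_k(\tau_k\pm j)\le-\tfrac34\gamma j\quad\text{for }j\ge W.\tag{6}$$

**Theorem 2.** *There are $c_0,C_0>0$, depending only on $B,\kappa,\delta$, with the following property. Assume (4), (N1)–(N3), $\max(W,\nu)\le c_0\lambda$ and $\lambda\le c_0L$. Then (3) has a solution, and every solution satisfies:*

*(a) All change times lie in $\bigcup_k\mathcal T_k$, and each $\mathcal T_k$ contains at least one. The value on $J_k$ is within $C_0\lambda/L$ of $v_k$.*

*(b) For every change time $s\in\mathcal T_k$,*
$$\Phi_k(s)\ge\max_{\tau_{k-1}\le t\le\tau_{k+1}}\Phi_k(t)-C_0W\Big(\frac W\lambda+\frac\lambda L\Big).$$

**Proof:** Set
$$r=\frac{7\lambda}{\kappa L},\qquad\zeta=\frac{2BW}\lambda+\frac{4r}\delta,\qquad M=\Big\lfloor\frac{\gamma\lambda}{18B^2}\Big\rfloor .$$
For small $c_0$ we have
$$r\le\delta/4,\qquad\zeta B\le\gamma/16,\qquad W\le M\le L/4,\qquad\nu<\gamma M/4\le\lambda.$$
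We temporarily add the constraints $\|x_t-v_k\|\le r$ for $t\in J_k$. Since $BW<\lambda$, the penalty dominates the linear cost in each window. The restricted problem is therefore coercive and has a minimizer. Let $x$ be any such minimizer. At a change time $s$, let $d_s$ be the unit vector along $x_{s+1}-x_s$.

*Step 1: The jumps in a window are almost parallel.* Let $s<s'$ be consecutive change times in $\mathcal T_k$. The gradient of $F$ with respect to the common value on $(s,s']$ is $g(s,s']+\lambda(d_s-d_{s'})$. This value can be moved towards either neighbor, so both $d_{s'}$ and $-d_s$ are feasible directions. Adding the two optimality conditions gives
$$\lambda\|d_{s'}-d_s\|^2\le\langle g(s,s'],d_{s'}-d_s\rangle,$$
and so $\|d_{s'}-d_s\|\le\|g(s,s']\|/\lambda$. By (N3), any two jump directions in $\mathcal T_k$ differ by at most $BW/\lambda$.

These jumps add up to a vector within $2r$ of $v_k-v_{k-1}$, so there is at least one. We now use the inequality
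$$\Big\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w'\|}.$$
It shows that the direction of the sum is within $4r/\delta$ of $u_k$. The sum is a positive multiple of a convex combination of the $d_s$, so its direction is also within $2BW/\lambda$ of each $d_s$. Hence
$$\|d_s-u_k\|\le\zeta.\tag{7}$$

*Step 2: Each jump nearly maximizes $\Phi_k$.* Let $s<t$ lie in $\mathcal T_k$, where $s$ is a change time and there is none strictly between them. Overwriting $x$ on $(s,t]$ by $x_s$ is feasible and does not increase the penalty. Thus $\langle g(s,t],d_s\rangle\le0$, and (7) gives
$$\Phi_k(t)-\Phi_k(s)\le\zeta\|g(s,t]\|.$$
The argument to the left of $s$ is symmetric. Summing over successive change times, we obtain for every change time $s\in\mathcal T_k$
$$\Phi_k(s)\ge\max_{\mathcal T_k}\Phi_k-\zeta BW\ge-\gamma W/16.\tag{8}$$

*Step 3: There are no other jumps.* Fix segment $k$. Let $p$ be the last change time in $\mathcal T_k$ and $q$ the first in $\mathcal T_{k+1}$. Define the *middle* of the segment as $J=(p',q']$, with $p'=\tau_k+M$ and $q'=\tau_{k+1}-M$. For $k=0$ use $p=p'=0$ and $d_p=0$. For $k=K$ use $q=q'=N$ and $d_q=0$.

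Let $\phi_t=|J\cap(0,t]|/|J|$, and set
$$G=\lambda d_p+g(p,q]-\lambda d_q,\qquad z_t=\lambda d_p+g(p,t]-\phi_tG.$$
Then $z_p=\lambda d_p$ and $z_q=\lambda d_q$.

Every value of $x$ on $(p,q]$ also occurs on $J_k$. So for any $w\in\mathcal X$ within $r$ of $v_k$, we may replace $x_t$ by $x_t+\epsilon(w-x_t)$ on $(p,q]$. The right derivative of $F$ at $\epsilon=0$ is
$$\sum_{p<t\le q}\langle g_t,w-x_t\rangle+\lambda\langle d_p,w-x_{p+1}\rangle-\lambda\langle d_q,w-x_q\rangle-\lambda\sum_{p<t<q}\|x_{t+1}-x_t\|.$$
Substitute $g_t=z_t-z_{t-1}+(\phi_t-\phi_{t-1})G$ and sum by parts. With $\bar x_J$ the average of $x$ on $J$, the derivative becomes
$$\langle G,w-\bar x_J\rangle+\sum_{p<t<q}\big[\langle z_t,x_{t+1}-x_t\rangle-\lambda\|x_{t+1}-x_t\|\big].\tag{9}$$
This must be nonnegative. We take $w=\bar x_J$. It then suffices to show that $\|z_t\|<\lambda$ for all $t$ between $p$ and $q$ outside $\mathcal T_k\cup\mathcal T_{k+1}$.

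First let $k\ge1$ and $t=\tau_k+j$, with $W\le j\le M$. Then $z_t=\lambda d_p+g(p,t]$, and $\|g(p,t]\|\le3Bj$ by (N2) and (N3). From (6)–(8),
$$\langle d_p,g(p,t]\rangle\le\Phi_k(t)-\Phi_k(p)+3\zeta Bj\le-\gamma j/2.$$
By the choice of $M$,
$$\|z_t\|^2\le\lambda^2-\lambda\gamma j+9B^2j^2\le\lambda^2-\lambda\gamma j/2,$$
so $\|z_t\|\le\lambda-\gamma j/4$. For $k<K$ and $t=\tau_{k+1}-j$ we have $z_t=\lambda d_q-g(t,q]$, and the same bound follows. In particular, $z_{p'}$ and $z_{q'}$ have norm at most $\lambda-\gamma M/4$. This also holds at the two ends of the record, where they vanish.

For $p'\le t\le q'$,
$$z_t=(1-\phi_t)z_{p'}+\phi_tz_{q'}+b_t,\qquad b_t=(1-\phi_t)\,e(p',t]-\phi_t\,e(t,q'].\tag{10}$$
By (N1), $\|b_t\|\le\nu<\gamma M/4$. Hence $\|z_t\|<\lambda$, and $x$ is constant on $(p,q]$.

*Step 4: The added constraints are inactive.* Let $\rho$ be the distance from $v_k$ to the value of $x$ on $J_k$. Replacing that value by $v_k$ increases the penalty by at most $2\lambda\rho$. By (4) and (N1), it decreases the linear cost by at least $\kappa|J_k|\rho^2-\nu\rho$. Since $|J_k|\ge L/2$,
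$$\rho\le\frac{2\lambda+\nu}{\kappa|J_k|}\le\frac{6\lambda}{\kappa L}<r.\tag{11}$$
Every restricted minimizer is thus a local, and hence a global, solution of (3). Conversely, suppose that some solution of (3) violates the added constraints. The line segment joining it to $x$ then contains a restricted minimizer with an active constraint, contrary to (11).

The two problems therefore have the same solutions. Steps 1, 3 and 4 give (a), while (6) and (8) give (b). **Q.E.D.**

## V. Mean and Variance Estimation

To apply Theorem 2 to (2), take
$$\mathcal X=\{(\theta,a):a\ge A(\theta)\},\qquad g_t=(-T(y_t),1),$$
$$\bar g_k=(-\nabla A(\theta_k^*),1),\qquad v_k=(\theta_k^*,A(\theta_k^*)).$$
Then $\bar g_k=\mathbb Eg_t$ on segment $k$.

We check (4). For $w=(\theta,a)\in\mathcal X$ within $\delta$ of $v_k$, let $D=\langle\bar g_k,w-v_k\rangle$. Strong convexity gives $D\ge c\|\theta-\theta_k^*\|^2$. Also $|a-A(\theta_k^*)|\le D+C\|\theta-\theta_k^*\|$ and $D\le C$. Together these give $\|w-v_k\|^2\le CD$, as required.

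Moreover, $\langle v_k-v_{k-1},g_t\rangle$ is exactly the log-likelihood ratio of $\theta_{k-1}^*$ against $\theta_k^*$ at $y_t$. So the maximizer of $\Phi_k$ is the oracle estimate $\tau_k^\circ$. This leads to the main theorem.

**Theorem 3.** *Let $0<\alpha\le1/3$ and $\ell=\ln((K+1)/\alpha)$. For a sufficiently large constant $C$, suppose that*
$$C\sqrt{L_{\max}\,\ell}\le\lambda\le L/C.\tag{12}$$

*(i) With probability at least $1-\alpha$, problem (2) has a solution and every solution has the following properties. Each estimated change time is within $C\ell$ of a true one, and conversely. At samples of segment $k$ farther than $C\ell$ from the true change times, $a_t=A(\theta_t)$ and $\|\theta_t-\theta_k^*\|\le C\lambda/L$.*

*(ii) With probability at least $1-\alpha-CK\ell^{3/2}\sqrt{\lambda/L}$, in addition, every solution has exactly $K$ change times, and they are $\tau_1^\circ,\dots,\tau_K^\circ$.*

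**Proof:** The $e_t$ are independent, centered and uniformly sub-exponential. Take $B\ge2\sup_t\mathbb E\|g_t\|+1$. By the maximal form of Bernstein's inequality, (N1) fails on a given segment with probability at most $C\exp(-c\min(\nu^2/L_{\max},\nu))$. Conditions (N2) and (N3) fail at a given change with probability at most $\sum_{j\ge W}Ce^{-cj}$.

Choose $W=\lceil C_1\ell\rceil$ and $\nu=C_1(\sqrt{L_{\max}\ell}+\ell)$, with $C_1$ large. Then (N1)–(N3) hold with probability at least $1-\alpha$. Condition (12) implies $\ell\le L_{\max}$, and hence the remaining hypotheses of Theorem 2.

If $a_t>A(\theta_t)$ on a core, lowering $a$ there by a small $\epsilon$ changes the objective by at most $(2\lambda-|J_k|)\epsilon<0$. So the constraint is active on the cores, and (i) follows.

By (12), $W/\lambda\le C\lambda/L$. Theorem 2(b) thus shows that at every change time in $\mathcal T_k$, the value of $\Phi_k$ is within $\varepsilon=C\ell\lambda/L$ of its maximum. We exclude near ties by an isolation argument in the style of [14]. If two times in $\mathcal T_k$ have this property, then $|Y_t|\le\varepsilon$ for one of the $2W$ variables
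$$Y_t=\max_{i\in\mathcal T_k,\,i>t}\Phi_k(i)-\max_{i\in\mathcal T_k,\,i\le t}\Phi_k(i).$$
Each $Y_t$ equals $\langle u_k,g_{t+1}\rangle$ plus a variable independent of $y_{t+1}$. The first term is a polynomial in $y_{t+1}$ of degree at most two. Its variance is at least $c$, because $\operatorname{Cov}T=\nabla^2A$ is uniformly positive definite on $\mathcal C$, and the $\theta$-part of $u_k$ has norm at least $c$.

The Carbery–Wright inequality [15] states that
$$\mathbb P\big(|f|\le s(\mathbb Ef^2)^{1/2}\big)\le C\sqrt s$$
for every nonzero polynomial $f$ of degree at most two in a Gaussian vector. Applying it conditionally on the other samples gives $\mathbb P(|Y_t|\le\varepsilon)\le C\sqrt\varepsilon$. Summing over the $2KW$ variables proves (ii). **Q.E.D.**

We record three consequences.

- Let $K$ be fixed and $L\ge cN$. Any $\lambda$ with $\sqrt N\ll\lambda\ll N$, such as $N^{3/4}$, gives the oracle segmentation with probability tending to one. This choice uses neither $K$, $\mathcal C$ nor $\delta$. For fixed distributions, the location errors have the classical maximum likelihood limit law [16].
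- If $L_{\max}/L$ is bounded, then (i) needs only $L\ge C\ell$ and has error $C\ell$. These are the orders found in the minimax theory for a scalar mean with jumps of fixed size [11].
- If $L_{\max}/L$ is bounded, take $\alpha=1/N$ and the smallest $\lambda$ in (12). The whole segmentation is then exact with probability tending to one whenever $K^5\ln^7N=o(N)$.

## VI. Example

Consider scalar data with known unit variance and the staircase of means $-1,0,1$. For the ordinary mean filter, the dual variable equals $\lambda$ at both changes. Between them it is $\lambda$ plus a random bridge, which cannot be expected to stay below $\lambda$. This is the explanation of false changes given in [3].

The corresponding filter (3) uses $x_t=(m_t,a_t)$, with $a_t\ge m_t^2/2$ and $g_t=(-y_t,1)$. The nominal levels are $(-1,\frac12)$, $(0,0)$ and $(1,\frac12)$, so
$$u_1=(2,-1)/\sqrt5,\qquad u_2=(2,1)/\sqrt5.$$
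The midpoint of $\lambda u_1$ and $\lambda u_2$ has norm $2\lambda/\sqrt5<0.9\lambda$. This leaves room of order $\lambda$ for the bridge.

The same geometry prevents clusters. Splitting the jump from $0$ to $1$ at the level $\frac12$ is free under the ordinary penalty. Along the parabola, it raises the penalty from $\lambda\sqrt5/2\approx1.118\lambda$ to $\lambda(\sqrt{17}+5)/8\approx1.140\lambda$. Splitting along the chord avoids this charge. But the data term is linear on the chord, so one of its endpoints is at least as good.

## VII. Two Extensions

### A. Segments of Very Different Lengths

Condition (12) requires $L_{\max}$ to be at most of order $L^2/\ell$. A further convex term removes this restriction.

Let $\mathcal D$ consist of the intervals $(ih,(i+2)h]\subset(0,N]$, where $i$ is an integer and $h\in\{1,2,4,\dots\}$. For $I\in\mathcal D$, let $\Delta_I$ be the difference between the averages of $\theta$ on its two halves. For any interval $I$, with $\bar\theta_I$ the average of $\theta$ on $I$, put
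$$\Gamma_I=\sum_{t\in I}a_t-|I|\,A(\bar\theta_I).$$
On the feasible set, $\Gamma_I$ is concave and nonnegative. By Jensen's inequality, $\sum_i\Gamma_{I_i}\le\Gamma_J$ for disjoint intervals $I_i\subset J$. Define the convex function
$$Q=\sum_{I\in\mathcal D,\ |I|\ge\ln^5N}\Big[\sqrt{|I|}\,\|\Delta_I\|\ln N-\frac{\Gamma_I}{4\log_2N}\Big]_+ .$$
With dyadic averages as auxiliary variables, the problem still has size $O(N)$.

**Theorem 4.** *Let $K$ be fixed, $L\ge\ln^5N$ and $\lambda=\ln^4N$, and add $Q$ to the objective in (2). With probability tending to one, a solution exists, and the change times of every solution are exactly $\tau_1^\circ,\dots,\tau_K^\circ$.*

**Proof:** Fix $\alpha>0$ and a constant $W$ such that (N2) and (N3) hold with probability at least $1-\alpha$. By Bernstein's inequality, with probability tending to one, all intervals satisfy
$$\|e(I)\|\le\psi(|I|),\qquad\psi(j)=C\big(\sqrt{j\ln N}+\ln N\big).$$
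This bound replaces (N1). Let $Q_0$ consist of those terms of $Q$ whose intervals lie in the middle of a segment, as defined in Step 3. We first repeat the proof of Theorem 2 for $F+Q_0$.

Take $r=C/\ln N$, and replace the added balls by the sets
$$\|\theta-\theta_k^*\|\le r,\qquad|a-A(\theta_k^*)|\le C'r,$$
where $C'\ge1$ is a Lipschitz constant of $A$ on $\mathcal C'$. Steps 1 and 2 move only window samples, which do not enter $Q_0$. They hold with $\zeta=O(1/\ln N)$.

In Step 3, use the admissible point $w=(\bar\theta_J,A(\bar\theta_J))$. The last coordinate of $G$ is at least $|J|-2\lambda\ge|J|/2$, so the first term of (9) is at most $-\Gamma_J/2$.

The terms of $Q_0$ inside $J$ vanish at the constant sequence $w$. By convexity, their derivative is at most minus their current value. The family $\mathcal D$ splits into at most $2\log_2N$ families of disjoint intervals, so this derivative is at most $\Gamma_J/2-U$, where
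$$U=\sum_{I\in\mathcal D,\ I\subset J,\ |I|\ge\ln^5N}\sqrt{|I|}\,\|\Delta_I\|\ln N.$$
These two contributions add up to at most $-U$.

It remains to control the bridge in (10). Let $\tilde e_t=e_t-e(J)/|J|$. Its last coordinate is zero, and $\|\tilde e(I)\|\le2\psi(|I|)$ for $I\subset J$. We claim that
$$\sum_{p'<t<q'}\langle b_t,x_{t+1}-x_t\rangle=-\sum_{t\in J}\langle\tilde e_t,x_t\rangle\le C\sum_{I\in\mathcal D,\ I\subset J}\psi(|I|)\,\|\Delta_I\|.\tag{13}$$
To see this, consider each power of two $h$ for which $J$ contains a block $(ih,(i+1)h]$. Let $\theta_t^h$ be the average of $\theta$ over the block of this kind in $J$ that is nearest to $t$. Then $\theta^1=\theta$. The samples assigned to one block form an interval of length below $3h$, on which $\theta^h-\theta^{2h}$ is constant. The block is either half of a $2h$-block in $J$ or adjacent to one. The constant is therefore bounded by the sum of at most two terms $\|\Delta_I\|$, with $I\subset J$ and $|I|=2h$, and each $I$ is used at most four times. At the largest $h$ there are at most two blocks, and their averages differ by a single $\Delta_I$. Telescoping over $h$ and using $\tilde e(J)=0$ proves (13).

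For large $N$, the terms in (13) with $|I|\ge\ln^5N$ add up to at most $U$. Let $\mathrm{TV}_J$ be the total variation of $x$ within $J$. At each scale $\sum\|\Delta_I\|\le2\,\mathrm{TV}_J$, so the remaining terms add up to at most $C\ln^3N\cdot\mathrm{TV}_J$. They are absorbed by the margin $\gamma M/4\ge c\ln^4N$ in (10). Hence the derivative is negative unless $x$ is constant on $(p,q]$.

Step 4 does not change $Q_0$, and (11) holds with $\psi(|J_k|)$ in place of $\nu$. It gives $\rho=O(1/\ln N)$, which is below $r$ if the constant in $r$ is large. The near-tie estimate in the proof of Theorem 3 now applies with $\varepsilon=O(1/\ln N)$. Thus, with probability at least $1-\alpha-o(1)$, every minimizer of $F+Q_0$ has exactly the oracle change times.

We finally show that $Q=0$ at such a minimizer. Its pieces have length at least $L/2$, and its $\theta$-values lie in $\mathcal C'$ and jump by at least $\delta/2$. Fix an interval $I$ occurring in $Q$, and put $V=\sum_{t\in I}\|\theta_t-\bar\theta_I\|^2$. Then
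$$\Gamma_I\ge cV,\qquad\sqrt{|I|}\,\|\Delta_I\|\le2\sqrt V,$$
so the term of $I$ vanishes if $V\ge C\ln^4N$.

Suppose instead that $V<C\ln^4N$. Adjacent constant pieces $P,P'$ of $I$ satisfy $V\ge c\min(|P|,|P'|)$, so they cannot both have length at least $\frac12\ln^5N$. Hence $I$ has at most three pieces. One of them has length at least $\frac12\ln^5N$ and is adjacent to the others, which therefore contain at most $CV$ samples. It follows that $\|\Delta_I\|\le CV/|I|$, and for large $N$,
$$\sqrt{|I|}\,\|\Delta_I\|\ln N\le CV(\ln N)^{-3/2}\le\frac{\Gamma_I}{4\log_2N}.$$

Thus $F+Q\ge F+Q_0$, with equality at every minimizer of the latter. The two problems have the same solutions, and $\alpha$ was arbitrary. **Q.E.D.**

### B. Other Models

Theorem 2 uses no property of the Gaussian family.

**Corollary 5.** *Let $K$ be fixed, $L\ge cN$ and $\lambda=N^{3/4}$. Suppose that the $g_t$ are independent, and that on segment $k$ they have a fixed law with finite second moment and mean $\bar g_k$. Assume (4), and that $\langle u_k,g_t\rangle$ has no atoms on segments $k-1$ and $k$. Then, with probability tending to one, (3) has a solution, and every solution has exactly $K$ change times, located at the maximizers of the $\Phi_k$ over $[\tau_{k-1},\tau_{k+1}]$.*

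**Proof:** Kolmogorov's inequality gives (N1), with $\nu=N^{2/3}$, with probability tending to one. After enlarging $B$, the strong law of large numbers gives (N2) and (N3) with probability arbitrarily close to one, for a large fixed $W$. The error in Theorem 2(b) tends to zero. An atomless law gives uniformly small mass to short intervals, so the argument with the variables $Y_t$ excludes near ties. **Q.E.D.**

Consider, for instance, regression of $y_t$ on $\varphi_t$, with least squares coefficient $\beta_k$ on segment $k$. Assume that $(\varphi_t,y_t)$ has a density and finite fourth moments, and put $R_k=\mathbb E\varphi_t\varphi_t^T\succ0$. Take
$$\mathcal X=\{(\beta,P):P\succeq\beta\beta^T\},\qquad g_t=(-2y_t\varphi_t,\ \varphi_t\varphi_t^T),\qquad v_k=(\beta_k,\beta_k\beta_k^T).$$
Condition (4) follows from
$$\langle\bar g_k,(\beta,P)-v_k\rangle=\operatorname{Tr}\{R_k(P-\beta\beta^T)\}+(\beta-\beta_k)^TR_k(\beta-\beta_k).$$
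There are no atoms, since $\langle u_k,g_t\rangle$ is a nonconstant polynomial in $(\varphi_t,y_t)$.

For changes between arbitrary densities, let $\mathcal X$ be the unit ball of the reproducing kernel Hilbert space of a Gaussian kernel $\mathsf k$, and let $g_t=-\mathsf k(y_t,\cdot)$. With $v_k=-\bar g_k/\|\bar g_k\|$, every $w\in\mathcal X$ satisfies
$$\langle\bar g_k,w-v_k\rangle\ge\tfrac12\|\bar g_k\|\,\|w-v_k\|^2.$$
Distinct densities give distinct $v_k$, because Gaussian convolution is injective and all the $\bar g_k$ have the same integral. Each $u_k$ is a nonconstant analytic function, so again there are no atoms. One convex filter therefore recovers the exact number of changes in distribution, with location errors bounded in probability.

## VIII. Conclusions

No fixed convex penalty on the canonical parameters segments a Gaussian series exactly. Including the relaxed log-normalizer in the $l_1$ penalty does so, for simultaneous changes in mean and covariance, and it reproduces the oracle change times.

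The results treat the dimension and the smallest jump as fixed. We do not claim optimal dependence on either, and the constants and the logarithmic powers in Theorem 4 have not been optimized. The performance on short records remains to be studied numerically.
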